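# Density Criteria for System Identification with Several Hermite Probing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how dense the delay-Doppler shifts of a linear time-varying system may be if the system is to be identified from its responses to the first $N$ Hermite functions. The support sets are uniformly separated but not confined to a lattice. For $N=1$, the largest Beurling density below which every class of such systems is stably identifiable is known to be $1/2$, and the theory for lattices suggests $N/2$ in general. We show that this threshold lies between $(4N+3)/18$ and $(4N+5)/18$. It equals $(4N+3)/18$ when $3$ divides $N$, and it equals $5/8$ for $N=2$ and $9/8$ for $N=4$. With all densities doubled, the same statements hold for the density below which every separated set is interpolating for the polyanalytic Fock space of order $N$.

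## I. Introduction

A linear time-varying (LTV) system with a discrete spreading function acts on a signal $x$ according to
$$(\mathcal H_\mu x)(t)=\sum_{\lambda=\tau+i\nu\in\Lambda}\alpha_\lambda\,x(t-\tau)\,e^{2\pi i\nu t},\qquad \mu=\sum_{\lambda\in\Lambda}\alpha_\lambda\delta_\lambda .\tag{1}$$
In radar and wireless communication, each term describes a propagation path with delay $\tau$ and Doppler shift $\nu$. To identify the system is to recover $\mu$ from its responses to known probing signals.

The classical criteria of Kailath [2] and Bello [3], and their modern versions [4], [5], restrict the area occupied by the spreading function. For the systems (1), Vlačić, Aubel, and Bölcskei [1] obtained a density criterion that needs no lattice assumption. A class of systems with uniformly separated supports is stably identifiable by the Gaussian if its upper Beurling density is below $1/2$. For the closed, shift-invariant classes considered in [1], no other signal in the Feichtinger algebra does better.

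The obvious way around this limit is to probe the system more than once, as is done for finitely many paths in [6]. We ask how much is gained when the Gaussian is supplemented by its first $N-1$ derivatives. Equivalently, the probes are the Hermite functions $h_0,\dots,h_{N-1}$.

### A. Fundamental limits on identifiability with several probes

There is a natural guess. Abreu [7], building on Gröchenig and Lyubarskii [8], showed that the time-frequency shifts of the vector $(h_0,\dots,h_{N-1})$ along a lattice form a Riesz sequence if and only if the density of the lattice is below $N$. The difference of two unknown systems can have twice their density, so one expects the threshold $N/2$.

We show that this is false for every $N\ge2$. The thresholds for one, two, three, and four probes are
$$\tfrac12,\qquad \tfrac58,\qquad \tfrac56,\qquad \tfrac98,$$
and asymptotically each further probe contributes $2/9$. We determine the threshold exactly when $N\le4$ or $3\mid N$, and to within $1/9$ for all other $N$.

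### B. Interpolation in polyanalytic Fock spaces

As in [1], the underlying problem is one of interpolation, now in the polyanalytic Fock space of order $N$. For $N=1$ it was solved by Seip and Wallstén [9], and for lattices by Abreu [7]. For arbitrary separated sets and $N\ge2$, the only sufficient density condition we know of is the bound $D^+<1$ inherited from $N=1$. We replace the constant $1$ by a number of size $4N/9$, which is optimal when $N\le4$ or $3\mid N$. For the related frame problem, periodic counterexamples were recently found in [10], [11].

The sufficiency proof applies Prony's method over the field of meromorphic functions. It shows that a system annihilating all the probes is supported on the zeros of a polyanalytic function of low order and slow growth. The resulting inequality (9) is a transcendental analogue of Reider-type inequalities for points on algebraic surfaces [12].

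We then have to count these zeros. For polynomials of degree $a$ in $z$ and $b<a$ in $\bar z$, Lundberg, Rosen, and Zhang [13] recently derived the bound $(4b+1)a-5b$ from the Kronheimer–Mrowka theorem [14]. The case $b=1$ is due to Khavinson and Neumann [15]. We carry this bound over to entire coefficients.

The counterexamples come from two algebraic curves, nearly all of whose intersections lie in the plane $w=\bar z$, and from a residue identity of Euler–Jacobi type. Their rotational symmetry is modelled on Rhie's gravitational lenses [16].

*Notation.* We identify $\mathbb R^2$ with $\mathbb C$, write $B_r(z)$ for a closed disk, and set $B_r=B_r(0)$. The infimum of the distances between distinct points of $\Lambda$ is $\operatorname{sep}(\Lambda)$, and $\Lambda$ is *separated* if this is positive. Further,
$$\operatorname{ms}(\Lambda_1,\Lambda_2)=\inf\{|\lambda_1-\lambda_2|:\lambda_j\in\Lambda_j,\ \lambda_1\ne\lambda_2\}.$$
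Throughout, $p\in[1,\infty)$. The set $\mathscr M^p_s$ consists of the measures in (1) with $\operatorname{sep}(\Lambda)\ge s$ and $\|\mu\|_p:=\|\alpha\|_{\ell^p}<\infty$.

For $\lambda=\tau+i\nu$, let $\pi(\lambda)x(t)=e^{2\pi i\nu t}x(t-\tau)$. With $h_0(t)=2^{1/4}e^{-\pi t^2}$, set $\mathcal Vf(\lambda)=\langle f,\pi(\lambda)h_0\rangle$ and $\|f\|_{M^p}=\|\mathcal Vf\|_{L^p(\mathbb C)}$. The Bargmann transform $\mathfrak B$ [17, §3.4] satisfies $|\mathcal Vf(z)|=e^{-\pi|z|^2/2}|\mathfrak Bf(\bar z)|$ and
$$\mathfrak B\pi(\lambda)h_j(\zeta)=(\pi^j/j!)^{1/2}\,e^{\pi i\tau\nu-\pi|\lambda|^2/2}\,e^{\pi\lambda\zeta}(\zeta-\bar\lambda)^j.\tag{2}$$
The letter $C$ denotes constants that may change from line to line.

## II. Contributions

### A. Operators and identifiability

We use the definitions of [1], with $N$ responses in place of one.

**Definition 1.** A class $\mathscr H\subset\mathscr M_s^p$ is *stably identifiable by $h_0,\dots,h_{N-1}$* if there are $C_1,C_2>0$ such that
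$$C_1\big(\operatorname{ms}(\Lambda_1,\Lambda_2)\wedge1\big)\|\mu_1-\mu_2\|_p\le\sum_{j=0}^{N-1}\|\mathcal H_{\mu_1}h_j-\mathcal H_{\mu_2}h_j\|_{M^p}\le C_2\|\mu_1-\mu_2\|_p\tag{3}$$
for all $\mu_1,\mu_2\in\mathscr H$, where $\Lambda_j=\operatorname{supp}\mu_j$.

**Definition 2.** Let $n^+(\Lambda,R)$ be the largest number of points of $\Lambda$ in a translate of $[0,R]^2$. The *upper Beurling class density* of a collection $\mathcal L$ of sets is
$$\mathcal D^+(\mathcal L)=\limsup_{R\to\infty}\ \sup_{\Lambda\in\mathcal L}\frac{n^+(\Lambda,R)}{R^2}.$$
We write $D^+(\Lambda)=\mathcal D^+(\{\Lambda\})$ and $\mathcal D^+(\mathscr H)=\mathcal D^+(\{\operatorname{supp}\mu:\mu\in\mathscr H\})$.

### B. A sufficient condition for identifiability and its sharpness

Define
$$\kappa_N=\min\left\{\frac{b(4b+1)}{6b-N}:\ b\in\mathbb Z,\ \frac N6<b\le\frac{N+1}2\right\}.$$
Set $\kappa_2^+=5/4$ and $\kappa_4^+=9/4$, and let $\kappa_N^+=(N+1+\lceil N/3\rceil)/3$ for all other $N\ge1$.

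**Theorem 1** (A sufficient condition for identifiability). *Let $s>0$ and $\mathscr H\subset\mathscr M_s^p$. If $\mathcal D^+(\mathscr H)<\kappa_N/2$, then $\mathscr H$ is stably identifiable by $h_0,\dots,h_{N-1}$.*

**Theorem 2** (Indistinguishable systems). *For every $D>\kappa_N^+$ there are a separated, doubly periodic set $\Lambda$ of density less than $D$ and a nonzero measure $\mu=\sum_{\lambda\in\Lambda}\alpha_\lambda\delta_\lambda$, with $|\alpha_\lambda|\le Ce^{-c|\lambda|^2}$ for some $c>0$, such that*
$$\mathcal H_\mu h_0=\dots=\mathcal H_\mu h_{N-1}=0.$$
*Moreover, $\mu=\mu_1-\mu_2$, where $\mu_1$ and $\mu_2$ are supported in two translates of a separated periodic set of density less than $D/2$.*

Thus uniqueness itself fails in Theorem 2, and not only stability. The separation of $\Lambda$ depends on $N$ and $D$ and may be small.

For fixed $p$, let $\Theta_N$ be the supremum of all $\theta$ such that, for every $s>0$, every class $\mathscr H\subset\mathscr M^p_s$ with $\mathcal D^+(\mathscr H)<\theta$ is stably identifiable by $h_0,\dots,h_{N-1}$.

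**Corollary 1** (The identification threshold). *For all $N\ge1$,*
$$\frac{4N+3}{18}\le\frac{\kappa_N}2\le\Theta_N\le\frac{\kappa_N^+}2\le\frac{4N+5}{18}.$$
*If $N\le4$ or $3\mid N$, then $\kappa_N=\kappa_N^+$. Furthermore, $\Theta_N=(4N+3)/18$ if and only if $3\mid N$.*

The first values are as follows. Where an interval is shown, we do not know the exact value.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\Theta_N$ | $\frac12$ | $\frac58$ | $\frac56$ | $\frac98$ | $[\frac97,\frac43]$ | $\frac32$ | $[\frac{39}{22},\frac{11}6]$ | $[\frac{39}{20},2]$ | $\frac{13}6$ |

### C. Identifiability and interpolation

The polyanalytic Fock space $\mathbf F^N$ consists of the functions $f=\sum_{j<N}\bar z^jf_j(z)$, with $f_j$ entire, such that $\int|f|^2e^{-\pi|z|^2}<\infty$. A separated set $\Lambda$ is *interpolating* if the map $f\mapsto\{f(\lambda)e^{-\pi|\lambda|^2/2}\}_{\lambda\in\Lambda}$ takes $\mathbf F^N$ onto $\ell^2(\Lambda)$.

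**Corollary 2** (Polyanalytic interpolation). *Every separated set with $D^+(\Lambda)<\kappa_N$ is interpolating for $\mathbf F^N$. For every $D>\kappa_N^+$, some separated periodic set of density less than $D$ is not interpolating. In particular, the constant $\kappa_N$ is optimal if $N\le4$ or $3\mid N$.*

Lattices of density below $N$ are interpolating [7]. So for $N\ge2$, no condition on $D^+$ is both necessary and sufficient.

### D. Examples

For $N=2$ and $N=3$ the sets in Theorem 2 can be written down. Let $\Omega$ be a hexagonal lattice with cell area $A$, and let $\sigma$ be its Weierstrass function. The periodic function $\sigma'(z)/\sigma(z)-\pi\bar z/A$ has five zeros $z_1,\dots,z_5$ per cell, namely the edge midpoints and the centers of the lattice triangles [18], [19]. Put
$$M_j(z)=\Big(\frac{A\,\sigma'(z)}{\pi\,\sigma(z)}\Big)^j\frac{\sigma(z)^{N-1}}{\prod_{k=1}^5\sigma(z-z_k)},\qquad 0\le j<N.$$
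The residue of $M_j$ at a pole $\lambda$ has the form $c_\lambda\bar\lambda^j$. Away from the poles, $M_j$ decays like $e^{-(6-N)\pi|z|^2/(2A)+O(|z|)}$. If $A<6-N$, the residue argument at the end of Section V gives a nonzero system that annihilates $h_0,\dots,h_{N-1}$. The density $5/A$ of its support can be taken arbitrarily close to $5/4$ and $5/3$, respectively.

## III. Configurations and real zeros of entire functions

The factor $\operatorname{ms}(\Lambda_1,\Lambda_2)$ in (3) requires us to keep track of pairs of points that collide.

**Definition 3.** Fix $s>0$. A *cluster* $Q$ with base point $\lambda$ is either the single point $\lambda$ or a pair of points $\lambda$ and $\lambda'=\lambda+t\theta$, where $|\theta|=1$ and $0\le t\le s/2$. The direction $\theta$ is part of the data, also when $t=0$. For a single point we set $\theta=1$. An *$s$-configuration* $\Gamma$ is a family of clusters at mutual distances at least $s/2$.

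Let $n_\Gamma(r)$ count the points of $\Gamma$ in $B_r$ with multiplicity, and put $\mathcal N_\Gamma(r)=\int_1^rn_\Gamma(t)\,dt/t$. The affine function
$$w_Q(z)=\bar\lambda+\bar\theta^2(z-\lambda)$$
equals $\bar z$ on the line $\lambda+\mathbb R\theta$. We say that a holomorphic function $G(z,w)$ *vanishes on $Q$* if $G(z,w_Q(z))$ vanishes at the points of $Q$, counted with multiplicity.

In this section, $b\ge1$ and $F(z,w)=\sum_{j=0}^bF_j(z)w^j$ has entire coefficients without a common zero. We write $\|F(z)\|$ for the Euclidean norm of the coefficient vector, and we assume that
$$T_F(r):=\frac1{2\pi}\int_0^{2\pi}\log\|F(re^{it})\|\,dt=O(r^2).$$
The Riesz mass of $\log\|F\|$ in $B_r$ is $A_F(r)=rT_F'(r)$, and this too is $O(r^2)$.

**Proposition 1.** *If $F$ vanishes on every cluster of an $s$-configuration $\Gamma$, then*
$$\mathcal N_\Gamma(r)\le(4b+1)T_F(r)+o(r^2).$$

The proof uses five lemmas, which are proved in the appendix. Let $\iota(z,w)=(\bar w,\bar z)$ and $G^*=\overline{G\circ\iota}$. The fixed points $(z,\bar z)$ of $\iota$ are called *real points*.

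Let $X$ be a smooth complex curve in an $\iota$-invariant open set $U\subset\mathbb P^1\times\mathbb P^1$. An *adjustment of $X$ in $U$* is the image $S$ of $X$ under a smooth ambient isotopy with compact support in $U$, subject to two conditions:

- $S$ and $\iota S$ are transversal in $U$;
- near each point of $S\cap\iota S\cap U$, the surface $S$ is a complex curve with its complex orientation.

The bound in the first lemma, and the idea of deducing it from [14], are due to [13]. We need the bound for adjustments.

**Lemma 1.** *An adjustment in $\mathbb P^1\times\mathbb P^1$ of a smooth curve of bidegree $(a,b)$, where $a>b\ge1$, has at most $(4b+1)a-5b$ real points.*

The second lemma turns approximate real zeros into real points of an adjustment.

**Lemma 2.** *Let $U\subset\mathbb C^2$ be a ball centered at a real point $x_0$. Let $G_k\to G$ be holomorphic functions converging uniformly near $\overline U$, with $dG_k\ne0$ on $X_k=\{G_k=0\}$. Suppose that $G$ and $G^*$ have exactly one common zero in $\overline U$, namely $x_0$. Then, for large $k$, the curve $X_k$ has an adjustment in $U$ with a real point in $U$. If in addition $\partial_vG(x_0)=0$ for some $v=(\theta,\bar\theta)\ne0$, it has an adjustment with at least two real points in $U$.*

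**Lemma 3.** *Let $0<\epsilon<1/4$. For all large $r$ there are a polynomial $P_r$ of bidegree $(a_r,b)$, with $b<a_r\le A_F(r)+2\epsilon r^2$, and a zero-free holomorphic function $q_r$ on $B_r$, such that*
$$\|q_r(z)P_r(z)-F(z)\|\le e^{-\epsilon^2r^2/2}\|F(z)\|,\qquad z\in B_{(1-\epsilon)r}.$$
*Moreover, $P_r$ defines a nonsingular curve $X_r\subset\mathbb P^1\times\mathbb P^1$ transversal to $\iota X_r$.*

**Lemma 4.** *Let $\Gamma$ be an $s$-configuration and $\epsilon>0$. One can designate certain clusters as* tame *so that the following hold.*

*(i) For $r\ge1$, at most $\epsilon r^2$ clusters based in $B_r$ are not tame.*

*(ii) For every sequence $\lambda_k$ of base points of tame clusters there are entire functions $g_k$ such that a subsequence of $e^{-g_k(z)}F(\lambda_k+z,\bar\lambda_k+w)$ converges locally uniformly on $\mathbb C^2$ to some $G\not\equiv0$.*

**Lemma 5.** *Let $G\not\equiv0$ be entire and polynomial of degree at most $b$ in $w$, and let $R\ge1$. Let $E\subset B_R$ satisfy $\operatorname{sep}(E)\ge s/2$. If $(z,\bar z)$ is a non-isolated common zero of $G$ and $G^*$ for every $z\in E$, then $\#E\le C_{b,s}R$.*

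*Proof of Proposition 1.* Fix $\epsilon\in(0,1/4)$ and apply Lemmas 3 and 4. Let $U_Q\subset\mathbb C^2$ be the open $s/4$-neighborhood of the real points over a cluster $Q$. These sets are disjoint. Call $Q$ *$r$-good* if $X_r$ has an adjustment in $U_Q$ with at least as many real points in $U_Q$ as $Q$ has points, counted with multiplicity. These adjustments can be made simultaneously. By Lemma 1, the $r$-good clusters therefore contain at most $(4b+1)a_r$ points in total.

Call a tame cluster based in $B_{(1-2\epsilon)r}$ *$r$-bad* if it is not $r$-good. We claim that there are only $o(r^2)$ such clusters.

Suppose instead that there are at least $\delta r_k^2$ of them for some $\delta>0$ and $r_k\to\infty$. Fix $R\ge1$. By the pigeonhole principle, for large $k$ some $r_k$-bad cluster has a base point $\lambda_k$ such that at least $c\delta R^2$ of the $r_k$-bad clusters are based in $B_R(\lambda_k)$. Here $c>0$ is an absolute constant.

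Translate these clusters by $-\lambda_k$ and pass to a subsequence along which they converge, directions included. The limits $Q_1,\dots,Q_J$, where $J\ge c\delta R^2$, form an $s$-configuration. We may also assume the convergence in Lemma 4(ii). By continuity of divided differences, the limit $G$ vanishes on every $Q_j$.

Translation of $w$ by $\bar\lambda_k$ changes coefficient norms by a factor at most $Cr_k^b$. So Lemma 3 gives
$$e^{-g_k(z)}q_{r_k}(\lambda_k+z)\,P_{r_k}(\lambda_k+z,\bar\lambda_k+w)\longrightarrow G(z,w)$$
locally uniformly.

Suppose that the real points over some $Q_j$ were all isolated common zeros of $G$ and $G^*$. We could then apply Lemma 2 in small disjoint balls around them, using its last assertion if $Q_j$ is a double point. The clusters converging to $Q_j$ would be $r_k$-good for large $k$, which they are not. Hence every $Q_j$ contains a point of the kind considered in Lemma 5, and $c\delta R^2\le C_{b,s}(R+s)$. This is false for large $R$, which proves the claim.

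There are $O(\epsilon r^2)+O(r)$ clusters based in $B_{r+s}\setminus B_{(1-2\epsilon)r}$. Altogether,
$$n_\Gamma(r)\le(4b+1)A_F(r)+C_{b,s}\,\epsilon r^2+o(r^2).$$
Let $\epsilon\to0$ and integrate against $dr/r$. ∎

## IV. Proof of Theorem 1

We first prove a uniqueness statement and then deduce stability by compactness.

Let $\Gamma$ be an $s$-configuration. For a function $G(z,w)$ put $G_Q(z)=G(z,w_Q(z))$. We consider functionals of the form
$$\ell(G)=\sum_{Q\in\Gamma}\big(c_Q\,G_Q(\lambda)+c_Q'\,G_Q[\lambda,\lambda']\big),\qquad |c_Q|+|c'_Q|\le Ce^{-\pi|\lambda|^2/2+C|\lambda|}.\tag{4}$$
Here $\lambda,\lambda'$ are the points of $Q$, the brackets denote the divided difference, and $c_Q'=0$ if $Q$ is a single point.

**Proposition 2.** *Suppose that the coefficients in (4) are not all zero and that*
$$\ell(w^je^{\pi z\zeta})=0\qquad\text{for all }\zeta\in\mathbb C,\ 0\le j<N.\tag{5}$$
*Then $\mathcal N_\Gamma(r)\ge\kappa_N\,\pi r^2/2-o(r^2)$.*

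*Proof.* *Step 1: Cauchy transforms.* For $0\le j<N$, define the meromorphic function $M_j(y)=\ell\big(w^j/(y-z)\big)$. Near a cluster $Q$,
$$M_j=\rho_Qw_Q^j+\text{holomorphic},\qquad \rho_Q(y)=\frac{c_Q}{y-\lambda}+\frac{c_Q'}{(y-\lambda)(y-\lambda')},\tag{6}$$
because $(w_Q(z)^j-w_Q(y)^j)/(y-z)$ is a polynomial. The poles of the functions $\rho_Q$, with their multiplicities, form a nonempty $s$-configuration $\Gamma'$ contained in $\Gamma$. It suffices to prove the estimate for $\Gamma'$.

The identity
$$\frac{1-e^{\pi\bar y(z-y)}}{y-z}=\pi\bar y\int_0^1e^{\pi t\bar y(z-y)}\,dt$$
and (5) show that $M_j(y)=\ell\big(w^je^{\pi\bar y(z-y)}/(y-z)\big)$. Estimate this series term by term, using (4), the Leibniz rule for divided differences, and
$$-\tfrac12|\lambda|^2+\operatorname{Re}(\bar y\lambda)-|y|^2=-\tfrac12|y-\lambda|^2-\tfrac12|y|^2.$$
The result is
$$|M_j(y)|\le Ce^{-\pi|y|^2/2+C|y|}\max\{1,\operatorname{dist}(y,\Gamma)^{-2}\}.\tag{7}$$

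*Step 2: The Prony polynomial.* Let $\mathbb K$ be the field of meromorphic functions on $\mathbb C$. Define a $\mathbb K$-linear functional $L$ on polynomials in $w$ of degree less than $N$ by $L(w^j)=M_j$. Let $b$ be the least nonnegative integer for which some nonzero $F\in\mathbb K[w]$ of degree at most $b$ satisfies
$$L(w^kF)=0,\qquad 0\le k\le N-1-b.\tag{8}$$
We have $b\ge1$ because $M_0\not\equiv0$, and $b\le\lceil N/2\rceil$ by counting equations. Hence $d:=N+1-2b\ge0$. After multiplication by a meromorphic function, $F$ has entire coefficients without a common zero.

Consider the $b\times(b+d)$ Hankel matrix
$$\mathsf H=(M_{k+j})_{0\le k\le b-1,\ 0\le j\le N-b}.$$
It has rank $b$ over $\mathbb K$, since a relation between its rows would contradict the minimality of $b$. Let $\mathsf S$ be the $(b+d)\times d$ matrix whose columns are the coefficient vectors of $F,wF,\dots,w^{d-1}F$. By (8), these columns form a basis of the kernel of $\mathsf H$. So there is a nonzero $\phi\in\mathbb K$ such that every maximal minor of $\mathsf H$ equals $\pm\phi$ times the complementary maximal minor of $\mathsf S$. If $d=0$, this means $\phi=\det\mathsf H$.

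*Step 3: Jensen's formula.* The maximal minors of $\mathsf S$ are homogeneous polynomials of degree $d$ in $F_0,\dots,F_b$. They do not all vanish unless $F_0=\dots=F_b=0$. The largest of them therefore has modulus at least $c\|F\|^d$, with $c>0$, and so
$$|\phi|\,\|F\|^d\le C\max_j|M_j|^b.$$

By (6), near $Q$ the matrix $\mathsf H$ is a holomorphic matrix plus $\rho_Q$ times a holomorphic matrix of rank one. Its minors are thus affine in $\rho_Q$, with holomorphic coefficients. At each point some maximal minor of $\mathsf S$ is nonzero. Hence the poles of $\phi$, counted with multiplicity, belong to $\Gamma'$.

Jensen's formula now bounds the mean of $\log|\phi|$ over $|y|=r$ from below by $-\mathcal N_{\Gamma'}(r)-O(1)$. The mean of $\log^+(1/\operatorname{dist}(y,\Gamma))$ is bounded, because $O(r)$ points contribute $O(1/r)$ each. With (7), we obtain
$$b\,\frac{\pi r^2}2+d\,T_F(r)\le\mathcal N_{\Gamma'}(r)+O(r).\tag{9}$$

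*Step 4: Counting zeros.* If $d=0$, then $6b-N=4b+1$. In this case $b\ge\kappa_N$, and (9) is the assertion.

If $d\ge1$, then (9) gives $T_F(r)=O(r^2)$, and (8) includes the equation $L(F)=0$. By (6), the function $\rho_Q(z)F(z,w_Q(z))$ is then holomorphic near each $Q$. In other words, $F$ vanishes on $\Gamma'$. Inserting Proposition 1 into (9) yields
$$\Big(1-\frac d{4b+1}\Big)\mathcal N_{\Gamma'}(r)\ge b\,\frac{\pi r^2}2-o(r^2).$$
Since $4b+1-d=6b-N$, this forces $6b>N$ and proves the assertion. ∎

The passage to stability uses Beurling's method of weak limits, as in [20].

**Proposition 3.** *Let $\mathcal L$ be a collection of sets, each a union of two sets of separation at least $s>0$. If $\mathcal D^+(\mathcal L)<\kappa_N$, then there is a constant $C$ such that*
$$(\operatorname{sep}(\Lambda)\wedge1)\,\|\alpha\|_{\ell^p}\le C\sum_{j<N}\Big\|\sum_{\lambda\in\Lambda}\alpha_\lambda\pi(\lambda)h_j\Big\|_{M^p}$$
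*for all $\Lambda\in\mathcal L$ and $\alpha\in\ell^p(\Lambda)$.*

*Proof.* No three points of $\Lambda$ have mutual distances less than $s$. Pairing the points at distance less than $s/2$ therefore makes $\Lambda$ an $s$-configuration. The part of $\mathcal H=\sum\alpha_\lambda\pi(\lambda)$ that belongs to a cluster $Q$ with base point $\lambda=\lambda_Q$ can be written as
$$\pi(\lambda)\Big(\beta_QI+\beta_Q'\,\frac{\pi(t\theta)-I}t\Big).$$
For a pair, $\beta_Q=\alpha_\lambda+\chi\alpha_{\lambda'}$ and $\beta'_Q=t\chi\alpha_{\lambda'}$, with $|\chi|=1$. For a single point the second term is absent. The numbers $m_Q=|\beta_Q|+|\beta_Q'|$ satisfy
$$(\operatorname{sep}(\Lambda)\wedge1)\|\alpha\|_{\ell^p}\le2\|m\|_{\ell^p}<\infty.$$

Put $Y=\sum_{j<N}|\mathcal V\mathcal Hh_j|$. We claim that for every $\delta>0$ there is a $k$, independent of $\Lambda$, $\alpha$, and $Q$, such that
$$m_Q\le k\int_{B_k(\lambda_Q)}Y+\delta\sup_{Q'}m_{Q'}e^{-|\lambda_Q-\lambda_{Q'}|}.\tag{10}$$
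Taking $\ell^p$-norms in (10) gives $\|m\|_{\ell^p}\le C_{k,s}\|Y\|_{L^p}+\delta C_s\|m\|_{\ell^p}$. For small $\delta$, this proves the proposition.

Suppose that (10) fails for some $\delta$ and every $k$. Multiplying $\mathcal H$ on the left by $\pi(-\lambda_Q)$ translates the clusters and $Y$, and it preserves the numbers $m_{Q'}$. So in the $k$-th counterexample we may assume that
$$\lambda_Q=0,\qquad m_Q=1,\qquad m_{Q'}\le\delta^{-1}e^{|\lambda_{Q'}|}\ \text{ for all }Q',\qquad\int_{B_k}Y\le1/k.$$

Let $E_{j,\zeta}(z,w)=(\pi^j/j!)^{1/2}e^{\pi z\zeta}(\zeta-w)^j$. By (2),
$$\mathfrak B\pi(\lambda)\pi(t\theta)h_j(\zeta)=a(t)\,E_{j,\zeta}(\lambda+t\theta,\overline{\lambda+t\theta}).$$
Here $a$ is smooth in $t,\theta,\lambda$, does not vanish, and satisfies $|a|+|a'|\le Ce^{-\pi|\lambda|^2/2+C|\lambda|}$ on $[0,s/2]$. Consequently $\mathfrak B\mathcal Hh_j(\zeta)=\ell_k(E_{j,\zeta})$, where $\ell_k$ has the form (4) with
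$$c_Q=\beta_Qa(0)+\beta'_Q\frac{a(t)-a(0)}t,\qquad c'_Q=\beta'_Q\,\theta\,a(t).$$
The bound in (4) holds uniformly in $k$. The map $(\beta_Q,\beta'_Q)\mapsto(c_Q,c'_Q)$ extends continuously to $t=0$ and remains invertible there.

Along a diagonal subsequence, the clusters, directions, and coefficients converge. The limit is a functional $\ell$ of the form (4) on an $s$-configuration $\Gamma$, with a nonzero coefficient at the cluster based at $0$. By dominated convergence, $\ell_k(E_{j,\zeta})\to\ell(E_{j,\zeta})$ locally uniformly in $\zeta$. Since $\int_{B_k}Y\to0$, this limit is zero for all $j<N$, which is equivalent to (5).

On the other hand, there are $D<\kappa_N$ and $R>0$ with $n^+(\Lambda,R)\le DR^2$ for all $\Lambda\in\mathcal L$. Covering disks by squares and passing to the limit gives $n_\Gamma(r)\le D\pi r^2+O(r)$. This contradicts Proposition 2. ∎

*Proof of Theorem 1.* The upper bound in (3) is the boundedness of the synthesis operator [1, Prop. 1(i)], applied to each $h_j$. The unions $\Lambda_1\cup\Lambda_2$ have class density at most $2\mathcal D^+(\mathscr H)<\kappa_N$, and $\operatorname{sep}(\Lambda_1\cup\Lambda_2)\ge s\wedge\operatorname{ms}(\Lambda_1,\Lambda_2)$. So Proposition 3 gives the lower bound. ∎

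## V. Proof of Theorem 2

If $N\in\{2,4\}$, let $b=N/2$ and $q=3$. Otherwise, let $b=\lceil N/3\rceil$ and $q=2$. In all cases,
$$\tilde b:=N+1-b\ge b,\qquad n:=\tilde b+qb\le4b+1,\qquad\kappa_N^+=\frac n{q+1}.$$
For a large integer $m$, consider the complex vector spaces
$$V=\operatorname{span}\{z^l(zw)^j:0\le l\le m,\ 0\le j\le b\},$$
$$\tilde V=\operatorname{span}\{z^l(zw)^j:0\le l\le qm,\ 0\le j\le\tilde b\}.$$
We first find two polynomials with about $nm$ common real zeros, all of which can be kept real under perturbation.

**Lemma 6.** *For all large $m$ there are $F\in V$, $\tilde F\in\tilde V$, and $Z\subset\mathbb C\setminus\{0\}$ with $nm-2n4^n\le\#Z\le nm$, such that the following hold.*

*(i) The map $\mathcal E:V\times\tilde V\times\mathbb C^Z\to(\mathbb C^2)^Z$ given by*
$$\mathcal E\big(P,\tilde P,(z_\xi)\big)=\big(P(z_\xi,\bar z_\xi),\tilde P(z_\xi,\bar z_\xi)\big)_{\xi\in Z}$$
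*vanishes at $(F,\tilde F,(\xi)_{\xi\in Z})$, and its real differential there is surjective.*

*(ii) For some $z_0\ne0$, the polynomial $F(z_0,\cdot)$ has degree $b$ and is coprime to $\tilde F(z_0,\cdot)$.*

*Proof.* *Step 1: The polynomials.* Choose monic polynomials $G_0,G_1$ of degree $b$ with simple roots in $(0,1)$ and in $(1,\infty)$, respectively. Put
$$E(t)=t^mG_1(t)^2-G_0(t)^2.$$
Then $E$ is positive at the roots of $G_0$ and negative at those of $G_1$. For large $m$, it is negative at any other fixed point of $(0,1)$ and positive at any other fixed point of $(1,\infty)$. So $E$ has at least $4b+1$ positive roots. It has at most $4b+2$ monomials, so these roots are simple by Descartes' rule.

Select $n$ of them, $t_1<\dots<t_n$. Set $\Pi(t)=\prod_k(t-t_k)$ and $u_k=G_0(t_k)/G_1(t_k)=\pm t_k^{m/2}$. Let $\mathcal P_e$ denote the polynomials of degree at most $e$. Coprimality gives $\mathcal P_eG_0+\mathcal P_eG_1=\mathcal P_{e+b}$ for $e\ge b-1$. By induction,
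$$\sum_{j=0}^r\mathcal P_{\tilde b}\,G_0^jG_1^{r-j}=\mathcal P_{\tilde b+rb},\qquad r\ge0.\tag{11}$$
In particular, $\Pi=\sum_{j=0}^qB_jG_0^jG_1^{q-j}$ with real $B_j\in\mathcal P_{\tilde b}$. In the variables $t=zw$ and $u=z^m$, define
$$F=G_1(t)u-G_0(t),\qquad\tilde F=\sum_{j=0}^qB_j(t)u^j.$$

On the curve $F=0$ we have $\tilde F=\Pi(t)/G_1(t)^q$. Hence (ii) holds whenever $z_0^m\notin\{0,1,u_1,\dots,u_n\}$. Let $Z_k=\{\xi:\xi^m=u_k\}$ and $Z_*=\bigcup_kZ_k$. Since $|\xi|^2=t_k$ on $Z_k$, both polynomials vanish at the $nm$ real points over $Z_*$. Their complex differentials are independent there, because the roots of $\Pi$ are simple.

*Step 2: The cokernel.* Form $\mathcal E$ with $Z_*$ in place of $Z$. The annihilator of the range of its differential consists of the families $(x_\xi,y_\xi)\in(\mathbb C^2)^{Z_*}$ that satisfy
$$\sum_\xi x_\xi P(\xi,\bar\xi)=0\quad(P\in V),\qquad\sum_\xi y_\xi\tilde P(\xi,\bar\xi)=0\quad(\tilde P\in\tilde V),\tag{12}$$
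and for which $\operatorname{Re}(x_\xi\,dF+y_\xi\,d\tilde F)$ vanishes along the real plane at each $(\xi,\bar\xi)$.

We will show that this space has real dimension at most $2n4^n$. That proves (i). Indeed, deleting a point replaces the space by the subspace of families vanishing at that point, so at most $2n4^n$ deletions reduce it to zero.

Near $\xi\in Z_k$, use the real coordinates $(t,\vartheta)$ defined by $u=u_k(t/t_k)^{m/2}e^{i\vartheta}$. At $\xi$ we have
$$dF=f_k\,dt+ig_k\,d\vartheta,\qquad d\tilde F=\tilde f_k\,dt+i\tilde g_k\,d\vartheta,$$
where the four coefficients are real and depend only on $k$. Here $f_k=E'(t_k)/(2G_0(t_k))\ne0$ and $g_k=G_0(t_k)\ne0$. Independence of the differentials gives $\tilde f_k/f_k\ne\tilde g_k/g_k$. The condition along the real plane thus reads
$$x_\xi=a_ky_\xi+e_k\bar y_\xi,\qquad a_k\in\mathbb R,\quad e_k=\tfrac12(\tilde g_k/g_k-\tilde f_k/f_k)\ne0.$$
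In particular, $y$ determines $x$.

Expand $y_\xi=\sum_{l=0}^{m-1}y_{k,l}\,\xi^{-l}$ on $Z_k$, and likewise $x_\xi$. Since $\bar\xi=t_k/\xi$,
$$x_{k,l}=a_ky_{k,l}+e_ku_k^{-1}t_k^l\,\overline{y_{k,m-l}},\qquad 1\le l\le m-1.\tag{13}$$
Test the second equation in (12) with $z^lu^rt^j$, where $r<q$ and $j\le\tilde b$. By (11), the weights $y_{k,l}/G_1(t_k)^{q-1}$ at the nodes $t_k$ annihilate $\mathcal P_{n-b}$. Lagrange interpolation then gives
$$y_{k,l}=\eta_kH_l(t_k),\qquad\eta_k=G_1(t_k)^{q-1}/\Pi'(t_k),\qquad H_l\in\mathcal P_{b-2}.$$
If $b=1$, this says $y=0$, and we are done.

*Step 3: Only boundedly many frequencies remain.* Let $b\ge2$. Write $\mathbf v_k=(1,t_k,\dots,t_k^{b-2})^T$ and identify $H_l$ with its coefficient vector. Define the real matrices
$$\mathsf A=\sum_ka_k\eta_k\mathbf v_k\mathbf v_k^T,\qquad\mathsf B(l)=\sum_ke_k\eta_ku_k^{-1}t_k^l\,\mathbf v_k\mathbf v_k^T.$$
Test the first equation in (12) with $z^lt^j$ and $z^{m-l}t^j$, where $j\le b-2$, and use (13). This gives
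$$\begin{pmatrix}\mathsf A&\mathsf B(l)\\ \mathsf B(m-l)&\mathsf A\end{pmatrix}\begin{pmatrix}H_l\\ \overline{H_{m-l}}\end{pmatrix}=0,\qquad1\le l\le m-1.$$

Keep $m$ fixed and regard the determinant $\Delta(l)$ of this matrix as a function of real $l$. Each of the quantities $t_k^l$ and $t_k^{-l}$ enters through a matrix of rank one, and each term of the determinant takes equally many entries from the two off-diagonal blocks. Therefore
$$\Delta(l)=\sum_{\#I=\#J\le b-1}c_{I,J}\Big(\prod_{k\in I}t_k\Big/\prod_{k\in J}t_k\Big)^l,\qquad I,J\subset\{1,\dots,n\}.$$
Since $n\ge2b$, the largest base occurs only once. It arises when $I$ indexes the $b-1$ largest nodes and $J$ the $b-1$ smallest. Its coefficient comes from $\pm\det\mathsf B(l)\det\mathsf B(m-l)$, and it is nonzero by the Cauchy–Binet and Vandermonde formulas.

So $\Delta$ is a nonzero real exponential sum with at most $4^n$ terms, and it has fewer than $4^n$ real zeros. Outside a fixed set of at most $4^n$ values of $l$, including $l=0$, all $y_{k,l}$ vanish. This gives the dimension bound. ∎

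*Proof of Theorem 2.* *Step 1: Periodization.* Let $\Omega_\gamma=\gamma(\mathbb Z+i\mathbb Z)$, $a=m+2b+3$, and $\tilde a=qm+2\tilde b+3$. For $P\in V$, put
$$\mathcal S_\gamma P(z,w)=\sum_{\omega\in\Omega_\gamma}(z-\omega)^{-a}P(z-\omega,w-\bar\omega).$$
Define $\tilde{\mathcal S}_\gamma$ on $\tilde V$ in the same way, with $\tilde a$ in place of $a$. On compact sets the terms are $O(|\omega|^{-3})$. So the series converge, and $z^a\mathcal S_\gamma P\to P$ and $z^{\tilde a}\tilde{\mathcal S}_\gamma\tilde P\to\tilde P$ locally uniformly as $\gamma\to\infty$.

Substituting these functions for $P$ and $\tilde P$ gives a $C^1$-small perturbation of $\mathcal E$. By Lemma 6(i), the perturbed map has a zero close to the original one. For large $\gamma$ we thus obtain functions $\mathcal F=\mathcal S_\gamma P$ and $\tilde{\mathcal F}=\tilde{\mathcal S}_\gamma\tilde P$ that both vanish at the real points over
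$$\Lambda_0=Z'+\Omega_\gamma.$$
Here $Z'$ consists of $\#Z$ points, pairwise incongruent modulo $\Omega_\gamma$ and not in $\Omega_\gamma$.

*Step 2: Elimination of $w$.* Consider the $N-1$ polynomials in $w$
$$w^k\mathcal F\quad(0\le k\le\tilde b-2),\qquad w^k\tilde{\mathcal F}\quad(0\le k\le b-2).\tag{14}$$
They have degree at most $b+\tilde b-2=N-1$. For $0\le j<N$, let $K_j(z)$ be the determinant formed by their coefficient vectors and that of $w^j$. We need three properties of these functions.

First, they are not all identically zero. By Lemma 6(ii), the polynomials (14) formed with $F,\tilde F$ are independent at $z_0$, and this persists for large $\gamma$.

Second, $K_j(\lambda)=\bar\lambda^jK_0(\lambda)$ for $\lambda\in\Lambda_0$. Indeed, at $z=\lambda$ the polynomials (14) and $w^j-\bar\lambda^j$ all vanish at $w=\bar\lambda$, so they are dependent.

Third, with $\varrho=a(\tilde b-1)+\tilde a(b-1)$,
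$$|K_j(z)|\le C(1+|z|)^N\operatorname{dist}(z,\Omega_\gamma)^{-\varrho}.$$
This is clear on one period cell. It extends to $\mathbb C$ because
$$K_j(z+\omega)=\sum_k\binom jk\bar\omega^{j-k}K_k(z),\qquad\omega\in\Omega_\gamma.$$
That identity holds because $\mathcal F$ and $\tilde{\mathcal F}$ are invariant under translation by $(\omega,\bar\omega)$, and translation of $w$ acts on polynomials with determinant one.

*Step 3: Residues.* The Weierstrass function of $\Omega_\gamma$ satisfies $|\sigma(z)|\asymp\operatorname{dist}(z,\Omega_\gamma)e^{\pi|z|^2/(2\gamma^2)}$ [21, Cor. 1.21]. Define
$$M_j(z)=\frac{K_j(z)\,\sigma(z)^\varrho}{\prod_{\xi\in Z'}\sigma(z-\xi)},\qquad d=\#Z-\varrho=(q+1)m+O(1),$$
where the error term is bounded independently of $m$. Then
$$|M_j(z)|\le Ce^{-d\pi|z|^2/(2\gamma^2)+C|z|}\big/\operatorname{dist}(z,\Lambda_0).$$
The poles of $M_j$ are simple and lie in $\Lambda_0$. The residues have the form $c_\lambda\bar\lambda^j$, with $|c_\lambda|\le Ce^{-d\pi|\lambda|^2/(2\gamma^2)+C|\lambda|}$. By Liouville's theorem, the $c_\lambda$ are not all zero.

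Integrate $M_j(z)e^{\pi z\zeta}$ over the boundaries of large squares that stay a fixed distance from $\Lambda_0$. This gives
$$\sum_{\lambda\in\Lambda_0}c_\lambda\bar\lambda^je^{\pi\lambda\zeta}=0,\qquad\zeta\in\mathbb C,\ 0\le j<N.\tag{15}$$

*Step 4: Scaling.* The relations (15) are preserved when all points are multiplied by $\rho>0$. Choose $\rho<\sqrt d/\gamma$ and put $\Lambda=\rho\Lambda_0$. Give the point $\rho\lambda=\tau+i\nu$ the weight $c_\lambda e^{\pi\rho^2|\lambda|^2/2-\pi i\tau\nu}$. These weights have Gaussian decay. By (2) and (15), the resulting system annihilates $h_0,\dots,h_{N-1}$.

The density of $\Lambda$ is $\#Z/(\rho\gamma)^2$. It can be made arbitrarily close to $\#Z/d$, which tends to $n/(q+1)=\kappa_N^+$ as $m\to\infty$. Finally, $\Lambda$ is the disjoint union of $\rho(Z'+\gamma(2\mathbb Z+i\mathbb Z))$ and its translate by $\rho\gamma$. This gives the decomposition $\mu=\mu_1-\mu_2$. ∎

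## VI. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Theorem 1 gives $\Theta_N\ge\kappa_N/2$. The class $\{\mu_1,\mu_2\}$ from Theorem 2 gives $\Theta_N\le\kappa_N^+/2$. With $k=3b-N$, we have
$$9b(4b+1)-(4N+3)(6b-N)=k(4k-3),$$
which is positive for every integer $k\ne0$. Hence $\kappa_N\ge(4N+3)/9$, with equality exactly when $3\mid N$. In that case $\kappa_N^+=(4N+3)/9$ as well. The bound $\kappa_N^+\le(4N+5)/9$ and the equalities for $N=1,2,4$ follow directly from the definitions. ∎

*Proof of Corollary 2.* The polyanalytic Bargmann transform is unitary from $L^2(\mathbb R,\mathbb C^N)$ onto $\mathbf F^N$. It turns inner products with $\pi(\lambda)(h_0,\dots,h_{N-1})$ into normalized point evaluations, up to unimodular factors and a reflection of the plane [7, Thm. 2 and (4.5)]. A separated set is therefore interpolating if and only if these vectors, taken along the reflected set, form a Riesz sequence. Now apply Proposition 3 with $p=2$, and Theorem 2. ∎

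## Appendix: proofs of auxiliary results

*Proof of Lemma 1.* We use the following theorem [14]: a smoothly embedded, closed, connected, oriented surface in $\mathbb P^2$ of degree $d\ge1$ has genus at least $(d-1)(d-2)/2$.

The adjustment $S$ is connected and has genus $(a-1)(b-1)$. Orient $\iota S$ so that it is isotopic to a complex curve of bidegree $(b,a)$. All its intersections with $S$ are transversal and positive. If there are $n_1$ real intersection points and $n_2$ pairs of non-real ones, then
$$n_1+2n_2=a^2+b^2.$$

The smooth map $\Psi(z,w)=\{z,\bar w\}\in\operatorname{Sym}^2\mathbb P^1=\mathbb P^2$ is the quotient by $\iota$. It is a local diffeomorphism off the real points. At a real point, the kernel of $d\Psi$ is the $(-1)$-eigenspace of $d\iota$. This eigenspace meets the tangent plane of $S$ trivially, because $S$ and $\iota S$ are transversal. So $\Psi|_S$ is an immersion with exactly $n_2$ double points, all transversal.

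The line of pairs containing $z_0$ pulls back to $\{z=z_0\}\cup\{\bar w=z_0\}$, so $\Psi(S)$ has degree $b-a$. Reverse its orientation and resolve the double points. Each resolution adds one handle and preserves the homology class. Hence
$$(a-1)(b-1)+n_2\ge\tfrac12(a-b-1)(a-b-2),$$
which is equivalent to $n_1\le(4b+1)a-5b$. ∎

*Proof of Lemma 2.* Let $U'$ be the concentric ball of half the radius, and let $\chi\in C_c^\infty(U)$ equal $1$ near $\overline{U'}$. The function $|G|+|G^*|$ is bounded below on $\overline U\setminus U'$. So there is an $\eta>0$ with the following property for all large $k$. If $\psi$ is holomorphic with $C^1(\overline U)$-norm less than $\eta$, then $S=(\mathrm{id}+\chi\psi)(X_k)$ is isotopic to $X_k$, is a complex curve with its complex orientation in $U'$, and misses $\iota S$ in $\overline U\setminus U'$. It remains to choose $\psi$.

We first find a translation by less than $\eta/2$ that gives $X_k$ the required number of real points in $U'$. By Hurwitz's theorem there are points $x_k\in X_k$ tending to $x_0$. Translating $x_k$ to $x_0$ gives one real point.

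Now assume $\partial_vG(x_0)=0$. Suppose first that $x_0$ is an isolated zero of $(G,\partial_vG)$. The holomorphic maps
$$x\mapsto\big(G_k(x),\ k[G_k(x+v/k)-G_k(x)]\big)$$
converge to $(G,\partial_vG)$, so they have zeros $x_k\to x_0$. Translating $x_k$ to $x_0$ gives the two real points $x_0$ and $x_0+v/k$.

Otherwise, $\partial_vG$ vanishes on a branch of $\{G=0\}$ at $x_0$. If $|dw/dz|$ were identically $1$ on this branch, the branch would be a line through $x_0$ of unimodular slope. Such a line is $\iota$-invariant, contrary to the hypothesis. So the branch contains points $x$, arbitrarily close to $x_0$, at which the set $\{G=0\}$ is smooth and $|dw/dz|\ne1$. The latter condition means that the branch is transversal to the translate of the real plane through $x$.

At such a point, $dG$ annihilates both the tangent line and $v$, and these span $\mathbb C^2$. Thus $G$ vanishes along the branch to some order $l\ge2$, and its restriction to the translated plane has a zero of index $\pm l$ at $x$. For large $k$, the function $G_k$ has winding number $\pm l$ on a small circle about $x$ in this plane, and on nearby translates of that circle. By Sard's theorem, $X_k$ is transversal to almost every translate of the plane. So it meets one of them in at least two points near $x$, and we translate these points to the real plane.

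Now fix $k$. Compose the translation with a polynomial map, as close to the identity as we wish, that fixes the one or two real points and makes $|dw/dz|\ne1$ at them. Call the resulting curve $X'$. Its real points just constructed persist under small translations.

Finally, translate by a small vector $e$ with $\iota e=-e$. The curves $X'+e$ and $\iota X'-e$ are transversal when $2e$ is a regular value of the holomorphic map $X'\times\iota X'\to\mathbb C^2$, $(x,y)\mapsto y-x$. The critical values lie in a countable union of local complex curves. Each of these meets the totally real plane $\{\iota e=-e\}$ in a null set, so almost every small $e$ will do. ∎

*Proof of Lemma 3.* Let $\xi$ be uniformly distributed on the unit sphere of $\mathbb C^{b+1}$, and put $g=\sum_j\xi_jF_j$. The law of $|g(z)|/\|F(z)\|$ does not depend on $z$, and its reciprocal has a finite mean $C_b$. By Jensen's formula, the number $n_g$ of zeros of $g$ in $B_r$ has mean $A_F(r)$. So for some $\xi$,
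$$n_g+\frac1{2\pi}\int_0^{2\pi}\frac{\|F(re^{it})\|}{|g(re^{it})|}\,dt\le A_F(r)+C_b.$$
In particular, $g$ has no zeros on $\partial B_r$.

Write $F/g=\mathcal R+H$, where $\mathcal R$ is the sum of the principal parts at the poles in $B_r$. The Taylor coefficients of $H$ are given by the nonnegative Fourier coefficients of $F/g$ on $\partial B_r$, so the $k$-th has norm at most $(A_F(r)+C_b)r^{-k}$. The Taylor polynomial $\tilde H$ of degree $\lfloor\epsilon r^2\rfloor$ therefore satisfies
$$\|\tilde H-H\|\le C\epsilon^{-1}r^2e^{-\epsilon^2r^2}\quad\text{on }B_{(1-\epsilon)r}.$$

Let $\beta$ be the monic polynomial whose zeros are those of $g$ in $B_r$. Put $P=\beta(\mathcal R+\tilde H)$ and $q_r=g/\beta$. Then $q_rP-F=g(\tilde H-H)$ and $|g|\le\|F\|$. For large $r$, the required estimate holds with strict inequality, and the degree of $P$ in $z$ is at most $a_r:=\lfloor A_F(r)+2\epsilon r^2\rfloor>b$.

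By Bertini's theorem, the pairs of polynomials of bidegrees $(a_r,b)$ and $(b,a_r)$ that define nonsingular, mutually transversal curves form a nonempty Zariski open set. The pairs $(P,P^*)$ are a real form of the space of all pairs, so this set is dense among them. A small perturbation of $P$ thus gives $P_r$. ∎

*Proof of Lemma 4.* Let $\mathsf D=\partial_w$ act on polynomials of degree at most $b$, and put $v(z)=\log\|e^{\bar z\mathsf D}F(z)\|$. This function is smooth, and it differs from $\log\|F(z)\|$ by $O(\log(2+|z|))$. With $F^\lambda(z,w)=F(\lambda+z,\bar\lambda+w)$, we have
$$v(\lambda+z)=\log\|e^{\bar z\mathsf D}F^\lambda(z)\|.$$

The operators $e^{z\mathsf D^*}e^{\bar z\mathsf D}$ and $e^{\bar z\mathsf D}e^{z\mathsf D^*}$ differ by $O(|z|^2)$. So near $z=0$, the function $v(\lambda+z)$ differs from the subharmonic function $\log\|e^{z\mathsf D^*}F^\lambda(z)\|$ by at most $C_b|z|^2$. Hence $v+C_b|z|^2$ is subharmonic. Its circular means are $O(r^2)$, so its Riesz measure $\mathfrak m$ satisfies $\mathfrak m(B_r)\le Cr^2$ for $r\ge1$.

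Call a cluster tame if its base point satisfies $\mathfrak m(B_\rho(\lambda))\le K\rho^2$ for all $\rho\ge1$. If $K$ is large and $\lambda\in B_r$, this can fail only for $\rho\le r$. A disk of radius $3\rho\ge3$ contains $O(\rho^2)$ base points. By Vitali's covering lemma, at most $C\mathfrak m(B_{2r})/K$ clusters based in $B_r$ are not tame. This proves (i) for large $K$.

For (ii), let $\mathfrak m_k$ be the translate of $\mathfrak m$ by $-\lambda_k$, and form the canonical potential
$$W_k(z)=\int_{|\xi|\le1}\log|z-\xi|\,d\mathfrak m_k(\xi)+\int_{|\xi|>1}\Big(\log\Big|1-\frac z\xi\Big|+\operatorname{Re}\Big(\frac z\xi+\frac{z^2}{2\xi^2}\Big)\Big)d\mathfrak m_k(\xi).$$
By tameness, the $W_k$ are bounded in $L^1_{\rm loc}$. Being subharmonic, they are locally uniformly bounded above. Comparing Laplacians, we find entire functions $g_k$ with
$$v(\lambda_k+z)=\operatorname{Re}g_k(z)+W_k(z)-C_b|z|^2.$$
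So the functions $e^{-g_k}F^{\lambda_k}$ are locally bounded, and Montel's theorem applies. No subsequence tends to zero, since $W_k$ cannot tend to $-\infty$ locally uniformly. ∎

*Proof of Lemma 5.* Let $X$ be the union of the one-dimensional components of $\{G=G^*=0\}$. Apart from countably many exceptions, the fibers of both coordinate projections of $X$ have at most $b$ points. The area of a complex curve is the sum of the areas of its two projections, counted with multiplicity. So $X$ has area at most $2b\pi\rho^2$ in the ball of radius $\rho$.

An analytic curve in $\mathbb C^2$ with area growth $O(\rho^2)$ is algebraic [22]. By the bound on the fibers, a reduced equation $P$ of $X$ has degree at most $b$ in each variable. Thus $E$ lies in the zero set of the nonzero real polynomial $|P(z,\bar z)|^2$, which has degree at most $4b$.

Choose a square grid of mesh $s/4$ with no grid line contained in this zero set. The set has a number of connected components bounded in terms of $b$, and it meets each grid line in at most $4b$ points. It therefore meets at most $C_{b,s}R$ of the cells that intersect $B_R$. Each cell contains at most one point of $E$. ∎
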